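# Exact minimax sample sizes for stratified micro-randomized trials: detecting small effects over overlapping response windows

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stratified micro-randomized trial, randomization probabilities react to the participant's history, and each response accrues over a window containing later randomizations. Such trials are currently sized by simulating a generative model. We find the sample size that is necessary and sufficient when no model for the responses is trusted.

The design may be any one driven by a finite-valued state process with a given planning distribution. The window length and reference distribution are arbitrary. The responses satisfy a conditional second-moment bound and a sufficiently large uniform bound, and all conditional effects are of order $\delta$. As $\delta\to0$, the fewest participants for which some test has level $\alpha_0$ and power $1-\beta_0$ against a specified alternative, in every such model, is asymptotic to $(z_{1-\alpha_0}+z_{1-\beta_0})^2/(\delta^2\gamma^\star)$. The constant $\gamma^\star$ is the value of an explicit concave program. It also gives the minimax null variance of unbiased estimators at every sample size. A linear recursion attains both bounds without fitting a regression model. For trials with a lockout after treatment and a no-further-treatment reference, we obtain a closed-form guarantee that cannot be improved in general.

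## 1. Introduction

Mobile interventions are often triggered by a measure of risk that earlier treatments have influenced. Their effects take time to develop, and meanwhile the participant may be randomized again. Dempsey, Liao, Kumar and Murphy (2020) introduced the stratified micro-randomized trial for this setting. They defined the proximal effect as a contrast between two excursions from the trial protocol, and asked how many participants are needed to detect it.

They found no analytic form for the noncentrality parameter. Their calculator therefore simulates a generative model, and is then checked against a list of deviations from that model. In their example, perturbing the inputs reduced a nominal power of 80% to as little as 40%. This leaves two questions. Which sample size protects against all response models with a given standardized effect? Could another test manage with fewer participants?

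In this paper we answer both questions, for small effects and for designs driven by a finite-valued state. Theorem 5.3 gives the minimax sample size over all tests, with its exact constant. Theorem 5.2 is a finite-sample counterpart for unbiased estimation.

The answer is simplest when three conditions hold: each treatment is followed by a lockout lasting the rest of its window, the excursions give no further treatment, and the probabilities are set by time and stratum. For small effects it then suffices to enroll

$$
N\approx\frac{(z_{1-\alpha_0}+z_{1-\beta_0})^2}{q\,n\,d^2} \tag{1}
$$

participants. Here $d$ is the standardized effect, $n$ is the expected number of treatments per participant, and $q$ is a lower bound on the product of the no-treatment probabilities over a window. No model for the dependence among responses is needed. The formula is asymptotically exact in two basic cases (Proposition 6.2).

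The proof has two parts. First, the data can be represented as coming from a hidden *serial trial*, which runs one excursion at a time. Averaging that trial's estimator given the data yields a statistic whose variance bound has no covariance terms. Second, the Lagrange multipliers for the best serial trial define a generative model in which no test can do better. Thus the worst-case information in all the overlapping windows equals the information in the best serial trial that produces the same data.

### 1.1. Related work

#### 1.1.1. Micro-randomized trials

Liao et al. (2016) derived an analytic sample size formula, which Cohn, Qian and Murphy (2023) and Lin and Qian (2026) extended to binary responses and categorical treatments. These formulae concern one-step responses and probabilities that depend only on time. They also rest on working assumptions about serial dependence.

The test of Dempsey et al. (2020) extends the weighted estimator of Boruvka et al. (2018) to longer windows. Bao et al. (2023) reduce the variance of such weights for binary responses. Cheng, Bell and Qian (2026) give a semiparametric efficiency bound for one-step responses under working assumptions. An efficiency bound refers to one generative model, whereas we require the worst case over models.

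#### 1.1.2. Minimax theory for dependent experiments

Bojinov, Simchi-Levi and Zhao (2023) optimize switchback designs for a fixed estimator. Kandiros, Harshaw and Sävje (2026) allow all estimators in network experiments, and obtain upper and lower bounds that do not match in general. For the value of a single policy, see Li, Munos and Szepesvári (2015) and Jiang and Li (2016). Our problem involves many excursions that begin at different, endogenous times and share their data.

#### 1.1.3. Auxiliary randomization

Adding variables that reveal regeneration is the splitting idea of Nummelin (1978). Li et al. (2011) extract on-policy data by rejection sampling, and Casella and Robert (1996) average out the variables of a sampling scheme. Henzi and Ziegel (2022) average over non-overlapping subsequences of multi-step forecasts. Our rule for starting an excursion follows the online allocation device of Alaei (2014), and the duality is in the spirit of Elfving (1952). The contribution here is the exact match between a construction of this kind and a lower bound for all tests.

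### 1.2. Outline

Sections 2 and 3 describe the trial and the effect. Section 4 constructs the statistic, and Section 5 states the minimax theorems. Section 6 treats trials with a lockout. Section 7 discusses limitations. All proofs are in the Appendix.

## 2. Stratified Micro-Randomized Trial

### 2.1. Motivating example

In the smoking cessation study of Dempsey et al. (2020), sensors label each physiological episode as stressed or not. At the peak of an episode the participant may be prompted to do a stress-reduction exercise. The budget is three prompts per day for ten days, and each prompt starts a one-hour lockout. The response is the share of the next hour spent under stress. Episodes last about eleven or twelve minutes, so several windows are usually open at once.

### 2.2. Notation

Effects are assessed at times $t=1,\dots,T$. The window of time $t$ is $[t]=\{t,\dots,t+\Delta-1\}$, and $T'=T+\Delta-1$. Participants are independent and identically distributed. Each contributes

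$$O_1,A_1,\dots,O_{T'},A_{T'},O_{T'+1},$$

where $O_s$ is an observation and $A_s\in\{0,1\}$ is a treatment. Write $H_s=(O_1,A_1,\dots,A_{s-1},O_s)$.

The *design* consists of known probabilities $p_s(a\mid H_s)$. Availability $I_s\in\{0,1\}$ is a function of $H_s$. We have $0<p_s(1\mid H_s)<1$ if $I_s=1$, and $p_s(1\mid H_s)=0$ otherwise. A *generative model* specifies the law of each observation given the past.

The response $Y_t$ is a function of $H_{t+\Delta}$. We take it to be net of any prespecified control function of $H_t$. This subtraction does not change the effects defined next.

## 3. Proximal effect of treatment

An *excursion* is a pair $i=(t,e)$ with $t\le T$ and $e\in\{0,1\}$. It assigns treatments during $[t]$ according to a known reference distribution $\pi_{i,s}(a\mid H_s)$, beginning with $A_t=e$. When $I_t=1$, it must use only treatments to which the design gives positive probability. The *zero reference* gives no treatment after time $t$. Throughout, $t$ denotes the starting time of $i$.

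Define the weights

$$
W_i(s)=I_t\prod_{j=t}^{s}\frac{\pi_{i,j}(A_j\mid H_j)}{p_j(A_j\mid H_j)},\qquad W_i(t-1)=I_t,\qquad W_i=W_i(t+\Delta-1).
$$

They satisfy

$$
E[W_i(s)\mid H_s]=W_i(s-1),\qquad s\in[t]. \tag{2}
$$

The effect given the full history is

$$
b_t=E[(W_{t,1}-W_{t,0})Y_t\mid H_t].
$$

Let $S_t$ be a summary of $H_t$ that determines $I_t$. The hypotheses will concern $E[b_t\mid S_t]$. With the zero reference and stratification variable $X_t$, the choices $S_t=(X_t,I_t)$ and $S_t=I_t$ give the conditional and marginal proximal effects of Dempsey et al. (2020, Section 3). Their causal interpretation under consistency, positivity and sequential ignorability is established there.

## 4. Test statistic

### 4.1. Serial trials

A *serial trial* keeps a private label $U_s$, which is either "idle" or an excursion whose window contains $s$. After seeing $H_s$, it may continue or abandon an unfinished excursion. If no excursion continues, the trial is *free* at $s$. It then either stays idle or, if $s\le T$ and $I_s=1$, starts $(s,0)$ or $(s,1)$.

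While $U_s=i$, treatment is drawn from $\pi_{i,s}$. While the trial is idle, any randomization may be used. The participant responds to the treatments and does not see the labels. Excursion $i$ is *completed* if $U_{t+\Delta-1}=i$. Completed excursions have disjoint windows.

**Definition 4.1 (Schedule and load).** A *schedule* assigns to each excursion the numbers

$$k_i(t)\ge k_i(t+1)\ge\dots\ge k_i(t+\Delta-1)=:k_i\ge0,$$

where $k_i(s)$ is a function of $H_s$ that vanishes if $I_t=0$. Set $k_i(s)=0$ for $s\notin[t]$. The *load* at time $s$ is

$$
L_s=\sum_{i:\,s\in[t]}k_i(s)W_i(s).
$$

The schedule is *admissible* if $L_s\le1$ almost surely for every $s$. It is *constant* if $k_i(s)=\kappa_i$ throughout $[t]$, for some function $\kappa_i$ of $H_t$.

**Lemma 4.2.** *For each admissible schedule there is a serial trial, constructed without reference to the generative model, whose observed data have the same law as under the design, and for which*

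$$
P(U_s=i\mid H_s,A_s)=k_i(s)W_i(s),\qquad s\in[t]. \tag{3}
$$

*Conversely, every serial trial with that observed law satisfies (3) for some admissible schedule.*

With a constant schedule, excursion $i$ starts with conditional probability $\kappa_i$ and is never abandoned.

### 4.2. The statistic and its variance

Fix an admissible schedule and coefficients $c_t=c_t(H_t)$ such that $k_i>0$ whenever $c_tW_i\ne0$. We read $0/0$ as $0$. An analyst who could see the labels would use

$$
\Xi=\sum_{i=(t,e)\text{ completed}}\frac{(2e-1)\,c_tY_t}{k_i}.
$$

Our statistic is $\Psi=E[\Xi\mid H_{T'+1}]$. To compute it, put

$$
\phi_s=1-\sum_{i:\,t<s,\ s\in[t]}k_i(s)W_i(s-1),
$$

which is the probability of being free at $s$ given $H_s$. Starting from $u_0=L_0=0$, solve

$$
\begin{aligned}
\phi_su_s={}&(1-L_{s-1})u_{s-1}+\sum_{i:\,s-1\in[t]}\{k_i(s-1)-k_i(s)\}W_i(s-1)\,u_t\\
&+c_{s-\Delta}(W_{s-\Delta,1}-W_{s-\Delta,0})Y_{s-\Delta}
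\end{aligned} \tag{4}
$$

for $s=1,\dots,T'+1$. The last term is absent if $s\le\Delta$, and we set $u_s=0$ if $\phi_s=0$.

**Lemma 4.3.** *Suppose $V=\sum_iE[c_t^2W_iY_t^2/k_i]$ is finite. Then $\Psi=u_{T'+1}$, and*

$$
E\Psi=\sum_tE[c_tb_t],\qquad \|\Psi\|_2\le\sqrt V+\Big\|\sum_t|c_tb_t|/\phi_t\Big\|_2 . \tag{5}
$$

*In particular, $\operatorname{Var}\Psi\le V$ if every $b_t$ is zero.*

The recursion takes $O(T\Delta)$ operations and uses no feature of the generative model. Its mean equals that of the usual weighted statistic

$$
\Psi^{\mathrm w}=\sum_tc_t(W_{t,1}-W_{t,0})Y_t,
$$

and the two coincide when $\Delta=1$. Lemma 4.3 allows arbitrary serial dependence, carryover and endogenous availability.

## 5. Sample size formulae

**Assumption 5.1.** Each $O_s$ contains a finite-valued state $Z_s$. The quantities $I_s$, $p_s$, $\pi_{i,s}$ and $S_s$ depend on the history only through $G_s=(Z_1,A_1,\dots,A_{s-1},Z_s)$. The response $Y_t$ is a further real-valued coordinate of $O_{t+\Delta}$.

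We call $(G_{T'},A_{T'})$ the *skeleton*. In the motivating example, $Z_s$ records the stress label and the phase of the episode. The states may depend on earlier treatments and need not be Markov.

The scientist supplies three inputs:

1. A planning law $Q$ for the skeleton, consistent with the design.
2. The shape $f_t=f_t(S_t)$ of the targeted effect. It vanishes when $I_t=0$, and $\sum_tE_Qf_t^2>0$.
3. Numbers $\sigma_i=\sigma_i(G_t)>0$ that bound the mean squared response under each excursion:

$$
E[W_iY_t^2\mid H_t]\le\sigma_i^2 . \tag{6}
$$

Let $\mathcal K$ be the set of constant schedules $\kappa_i=\kappa_i(G_t)$ that are admissible under $Q$. Define

$$
v_t(\kappa)=E_Q\Big[\frac{\sigma_{t,1}^2}{\kappa_{t,1}}+\frac{\sigma_{t,0}^2}{\kappa_{t,0}}\,\Big|\,S_t\Big],\qquad
\gamma(\kappa)=\sum_{t=1}^TE_Q\Big[\frac{f_t^2}{v_t(\kappa)}\Big],\qquad
\gamma^\star=\max_{\kappa\in\mathcal K}\gamma(\kappa), \tag{7}
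$$

with $1/0=\infty$ and $1/\infty=0$. This maximizes a concave function over a compact polytope, and $0<\gamma^\star<\infty$. Let $\kappa^\star$ be a maximizer. Write $\Psi_\kappa$ for the statistic with schedule $\kappa$ and coefficients $c_t=f_t/v_t(\kappa)$.

For the first theorem, consider all generative models with skeleton law $Q$, bounded responses, and $E[b_t\mid S_t]=\delta f_t$ for all $t$ and some real $\delta$. An estimator is *unbiased* if its mean is $\delta$ in each of them. Let $\mathcal M_0$ consist of those models that also satisfy (6) and have every $b_t$ equal to zero.

**Theorem 5.2 (Minimax variance).** *Under Assumption 5.1, for every number $N$ of participants,*

$$
\min_{\hat\delta\text{ unbiased}}\ \sup_{\mathcal M_0}\ \operatorname{Var}\hat\delta=\frac1{N\gamma^\star}.
$$

*The sample mean of $\Psi_{\kappa^\star}/\gamma^\star$ attains the minimum.*

For testing, we also let the effect perturb the skeleton. Given $B$ and $\delta>0$, let $\mathcal M(\delta,B)$ contain all generative models such that:

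- the skeleton law has a density between $1-B\delta$ and $1+B\delta$ with respect to $Q$;
- condition (6) holds and $|Y_t|\le B$;
- $|b_t|\le B\delta$.

Within this class we test

$$
E[b_t\mid S_t]=0\ \text{ for all }t\qquad\text{against}\qquad E[b_t\mid S_t]=\delta f_t\ \text{ for all }t.
$$

Let $N(\delta)$ be the least number of participants for which some test has level at most $\alpha_0$ in every null model and power at least $1-\beta_0$ in every alternative model. Tests may be randomized and may use all the inputs. Let $z_c$ be the standard normal $c$-quantile.

**Theorem 5.3 (Minimax sample size).** *Let Assumption 5.1 hold and let $\alpha_0,\beta_0\in(0,1/2)$. There is a constant $B_0$, depending only on the trial and the three inputs, such that for every $B\ge B_0$,*

$$
\lim_{\delta\downarrow0}\ \delta^2N(\delta)=\frac{(z_{1-\alpha_0}+z_{1-\beta_0})^2}{\gamma^\star}.
$$

*Moreover, for any $B$ and any $\kappa\in\mathcal K$ with $\gamma(\kappa)>0$, a test that rejects for large sample means of $\Psi_\kappa$ meets both error requirements with*

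$$
\{1+o(1)\}\,\frac{(z_{1-\alpha_0}+z_{1-\beta_0})^2}{\delta^2\gamma(\kappa)}
$$

*participants.*

The lower bound comes from a single pair of models. It therefore holds even for an analyst who is told both models.

When $\Delta=1$, admissibility says that $\kappa_{t,e}\le p_t(e\mid H_t)$. With a common $\sigma$ and treatment probabilities $p_t$ that depend only on time,

$$\gamma^\star=\sigma^{-2}\sum_tp_t(1-p_t)E_Qf_t^2 .$$

This recovers the noncentrality parameter of Liao et al. (2016).

In data analysis one would studentize $\Psi_\kappa$ across participants. The resulting test has asymptotic level $\alpha_0$ in any fixed null model where $\kappa$ is admissible, $V$ is finite and $\Psi_\kappa$ is nondegenerate. This does not require (6) or small conditional effects.

## 6. Trials with a lockout

In this section we use the zero reference. We assume that the participant is unavailable for at least $\Delta-1$ steps after each treatment, as in the smoking cessation study.

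### 6.1. A closed-form calculator

Abbreviate $p_s=p_s(1\mid H_s)$. Let $\ell(s)$ be the smallest $j\ge\max(1,s-\Delta+1)$ such that no treatment occurred at times $j,\dots,s-1$. Put

$$
q_s=\prod_{j=\ell(s)}^s(1-p_j),\qquad q_t^\star=\min_{s\in[t]}q_s .
$$

**Theorem 6.1.** *Consider a trial with a lockout and the zero reference.*

*(a) Let Assumption 5.1 hold, let $\sigma_{t,0}=\sigma_{t,1}=\sigma_t(S_t)$, and suppose $q_s\ge q>0$ almost surely for all $s$. Then the constant schedule*

$$
\kappa_{t,1}=p_t,\qquad\kappa_{t,0}=\frac{q}{1-q}\,p_t \tag{8}
$$

*is admissible, and*

$$
qM=\gamma(\kappa)\le\gamma^\star\le M,\qquad\text{where}\quad M=\sum_tE_Q\Big[\frac{f_t^2}{\sigma_t^2\,E_Q(1/p_t\mid S_t)}\Big].
$$

*(b) Without the assumptions of (a), the schedule given at available times by*

$$
k_{t,1}(s)=p_t,\qquad k_{t,0}(s)=\frac{p_t}{\max_{t\le j\le s}(1/q_j-1)}
$$

*is admissible. Lemma 4.3 then applies with*

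$$
V=\sum_tE\Big[\frac{I_tc_t^2}{p_t}\Big\{W_{t,1}+\Big(\frac1{q_t^\star}-1\Big)W_{t,0}\Big\}Y_t^2\Big].
$$

Suppose $p_t$ is a function of $S_t$, and let $d_t=\delta f_t/\sigma_t$ be the standardized effect. Then

$$\delta^2M=E_Q\sum_{t\le T}A_td_t^2 .$$

If $d_t=d$ at available times and $n=E_Q\sum_{t\le T}A_t$, Theorem 5.3 yields formula (1). The coefficients are $c_t=qp_tf_t/\sigma_t^2$, so the statistic does not involve $Q$ at all.

The investigator can enforce $q_s\ge q$ by capping the probabilities or suspending availability. Without such a cap, a rare cluster of risk times can make $q$ very small. Part (b) is meant for that case, since it counts each cluster according to its probability and the size of its responses.

### 6.2. Evaluation of the calculator

For the rest of this section, take $S_t=f_t=I_t$ and a constant $\sigma$. Two basic designs treat with a constant probability $p$ at available times.

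- In the *continuous* case, the participant is available except during lockouts of exactly $\Delta-1$ steps. Here $q=(1-p)^\Delta$.
- In the *burst* case, $T\le\Delta$. The participant is available at times $1,\dots,T$ until first treated, and never afterwards. Here $q=(1-p)^T$.

**Proposition 6.2.** *Let Assumption 5.1 hold.*

*(a) In the continuous case, $qn\le\sigma^2\gamma^\star\le q(n+1)$. In the burst case, $\sigma^2\gamma^\star=qn$.*

*(b) Let $m=\lceil T/\Delta\rceil$. Every design with $n\le m/2$ satisfies $\sigma^2\gamma^\star\le n(1-n/m)$. Equality holds if the available times are exactly $1,1+\Delta,\dots,1+(m-1)\Delta$ and each has treatment probability $n/m$.*

*(c) In the continuous case, take $c_t=pI_t$ and schedule (8). Then $\operatorname{Var}\Psi\le\sigma^2n/q$ throughout $\mathcal M_0$. There is a model in $\mathcal M_0$ for which, as $T\to\infty$,*

$$
\frac{\operatorname{Var}\Psi^{\mathrm w}}{\sigma^2n/q}\longrightarrow 2-p-q .
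$$

The limit in (c) exceeds one whenever $\Delta\ge2$, and it approaches two when $p$ and $q$ are small. Up to scale, $\Psi^{\mathrm w}$ is the null estimating function of Dempsey et al. (2020) with the control function held fixed. That statistic is therefore not minimax.

As an illustration, consider an idealized smoking cessation study in the continuous case, with $\Delta=60$, $T=6000$ and $p=1/141$. Then $n\approx30$ and $q\approx0.65$. For $d=0.1$, $\alpha_0=0.025$ and 80% power, formula (1) gives about 40 participants. By (b), no design with the same budget can raise the factor $0.65$ above approximately $0.70$.

## 7. Discussion

For the model classes above, the worst-case cost of overlapping windows is determined by the constraints $L_s\le1$. Any admissible schedule in $\mathcal K$ with $\gamma(\kappa)>0$ gives a sufficient sample size, so the possibly large program (7) need not be solved exactly.

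Three limitations should be kept in mind. First, the least favorable responses are not functions of the skeleton, and they may be large on rare histories. If the response is known to be a particular function of the skeleton, as the fraction of time stressed is, the guarantee still holds but a smaller sample might suffice. The same is true if the response is known to have a narrow range.

Second, Theorem 5.3 is a small-effect limit for a fixed design. When large conditional effects cancel on average, the second term of (5) matters, and we make no optimality claim.

Third, we have not studied small-sample corrections to the normal approximation.

## Appendix A. Technical Arguments

### A.1. Serial trials and the statistic

*Proof of Lemma 4.2.* By (2) and admissibility,

$$
r_s:=E[1-L_s\mid H_s]=\phi_s-k_{s,0}(s)-k_{s,1}(s)\ge0,
$$

where the last two terms are absent for $s>T$. Write $L_s(a)$ for the load when $A_s=a$. Start with $U_0$ idle and proceed as follows at time $s$.

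1. If $U_{s-1}=i$, continue $i$ with probability $k_i(s)/k_i(s-1)$. In all other cases the trial is free.
2. If free, start $(s,e)$ with probability $k_{s,e}(s)/\phi_s$, and stay idle with probability $r_s/\phi_s$.
3. If $U_s=i$, draw $A_s$ from $\pi_{i,s}$. If idle, choose $a$ with probability $p_s(a\mid H_s)\{1-L_s(a)\}/r_s$.

A zero denominator will occur only on a null event, where the rule may be chosen arbitrarily.

Suppose the claims hold through time $s-1$. The observation $O_s$ is independent of the labels given $(H_{s-1},A_{s-1})$. Hence $P(U_{s-1}=i\mid H_s)=k_i(s-1)W_i(s-1)$. By steps 1 and 2, given $H_s$, the trial is free with probability $\phi_s$, has label $i$ with probability $k_i(s)W_i(s-1)$, and is idle with probability $r_s$. Step 3 now gives

$$
\begin{aligned}
P(U_s=i,\,A_s=a\mid H_s)&=p_s(a\mid H_s)\,k_i(s)W_i(s)\big|_{A_s=a},\\
P(U_s\text{ idle},\,A_s=a\mid H_s)&=p_s(a\mid H_s)\{1-L_s(a)\}.
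\end{aligned}
$$

Summing over labels gives $P(A_s=a\mid H_s)=p_s(a\mid H_s)$, and division gives (3). This completes the induction.

For the converse, put $k_i(s)=P(U_s=i\mid H_s)/W_i(s-1)$. We argue by induction on $s\in[t]$. Bayes' rule gives (3) at time $s$. An excursion cannot be entered after its starting time, so for $s+1\in[t]$,

$$P(U_{s+1}=i\mid H_{s+1})\le P(U_s=i\mid H_s,A_s)=k_i(s)W_i(s).$$

Thus $k_i(s+1)$ is well defined and at most $k_i(s)$. The load is a sum of conditional probabilities of disjoint events, so it is at most one. ∎

*Proof of Lemma 4.3.* Let $F_s$ be the event that the trial is free at $s$, so that $P(F_s\mid H_s)=\phi_s$. The construction has a regeneration property: given $H_s$ and $F_s$, the variables $U_s,A_s,O_{s+1},\dots$ are independent of $U_1,\dots,U_{s-1}$.

Let $D_s$ be the part of $\Xi$ due to excursions completed before time $s$. We show by induction that $u_s=E[D_s\mid H_s,F_s]$ when $\phi_s>0$. Split $F_s$ according to $U_{s-1}$.

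- The trial was idle with conditional probability $1-L_{s-1}$. Then $D_s=D_{s-1}$, which has conditional mean $u_{s-1}$ by regeneration at $s-1$.
- The trial has just left excursion $i$ with conditional probability $\{k_i(s-1)-k_i(s)\}W_i(s-1)$. Then $D_t$ has conditional mean $u_t$ by regeneration at $t$. If $i$ was abandoned, $D_s=D_t$. If $i$ was completed, this probability equals $k_iW_i$ and $D_s=D_t+(2e-1)c_tY_t/k_i$.

Adding the contributions gives (4). The event $F_{T'+1}$ is certain, so $\Psi=u_{T'+1}$.

Next write $\Xi=\sum_t\zeta_t$, where $\zeta_t$ collects the two excursions starting at $t$. By (3), excursion $i$ is completed with probability $k_iW_i$ given $H_{t+\Delta}$. Therefore

$$
E[\zeta_t\mid H_t]=c_tb_t,\qquad\sum_tE\zeta_t^2=V.
$$

The first identity gives the mean of $\Psi$.

Let $\mathcal F_t$ be generated by $H_t$, $U_1,\dots,U_{t-1}$ and $F_t$. The variable $\zeta_t$ vanishes off $F_t$, so regeneration gives $E[\zeta_t\mid\mathcal F_t]=1_{F_t}c_tb_t/\phi_t$. Put $\tilde\zeta_t=\zeta_t-E[\zeta_t\mid\mathcal F_t]$, which also vanishes off $F_t$.

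On $F_t$, every excursion started earlier has been completed or abandoned. Hence $\tilde\zeta_j1_{F_t}$ is $\mathcal F_t$-measurable for $j<t$, and $E[\tilde\zeta_j\tilde\zeta_t]=0$. It follows that $\|\sum_t\tilde\zeta_t\|_2^2\le V$. The triangle inequality and $\|\Psi\|_2\le\|\Xi\|_2$ give (5). ∎

### A.2. The least favorable generative model

In this subsection all skeleton values are restricted to the support of $Q$.

**Lemma A.1.** *There are functions $\nu_s=\nu_s(G_s,A_s)\ge0$ with $\sum_sE_Q\nu_s=\gamma^\star$ and the following property. If*

$$
\rho_i=E_Q\Big[\sum_{s\in[t]}W_i(s)\nu_s\,\Big|\,G_t\Big],\qquad
a_t=E_Q\big[\sigma_{t,1}\sqrt{\rho_{t,1}}+\sigma_{t,0}\sqrt{\rho_{t,0}}\,\big|\,S_t\big],
$$

*then $|f_t|\le a_t$ for all $t$.*

*Proof.* For positive numbers $w_j$ and nonnegative numbers $\kappa_j$, Cauchy–Schwarz gives

$$
\Big(\sum_jw_j/\kappa_j\Big)^{-1}=\min\Big\{\sum_jx_j^2\kappa_j/w_j:\ \sum_jx_j=1\Big\}.
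$$

So $\gamma$ is concave, upper semicontinuous and positively homogeneous on a finite-dimensional orthant. The load constraints are linear and imply $\kappa_i\le1$. Small positive rates at available times satisfy them strictly. Thus the maximum in (7) is attained, positive and finite.

Strict feasibility also gives strong duality with attained multipliers (Slater's theorem; Boyd and Vandenberghe, 2004, Section 5.2.3). Write the multiplier of the constraint at $(G_s,A_s)=(g,a)$ as $Q(G_s=g,A_s=a)\,\nu_s(g,a)$. Since $\sum_sE_Q[\nu_sL_s]=\sum_iE_Q[\kappa_i\rho_i]$, we obtain

$$
\gamma^\star=\sum_sE_Q\nu_s+\sup_{\kappa\ge0}\Big\{\gamma(\kappa)-\sum_iE_Q[\kappa_i\rho_i]\Big\}.
$$

The supremum is finite, so by homogeneity it is zero. This proves the first claim, and shows that $\gamma(\kappa)\le\sum_iE_Q[\kappa_i\rho_i]$ for every $\kappa\ge0$.

Fix $t$, a value of $S_t$ with $I_t=1$, and $\epsilon>0$. On that event take $\kappa_{t,e}=\sigma_{t,e}/\sqrt{\rho_{t,e}+\epsilon}$, and set all other rates to zero. On the event,

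$$
v_t=E_Q\Big[\sum_e\sigma_{t,e}\sqrt{\rho_{t,e}+\epsilon}\,\Big|\,S_t\Big],\qquad E_Q\Big[\sum_e\kappa_{t,e}\rho_{t,e}\,\Big|\,S_t\Big]\le v_t .
$$

Hence $f_t^2/v_t\le v_t$. Letting $\epsilon\downarrow0$ gives $|f_t|\le a_t$. When $I_t=0$ there is nothing to prove. ∎

We now construct models $P_\theta$ for $\theta$ near zero. Draw the skeleton from $Q$. Given the skeleton, draw independent signs $\xi_1,\dots,\xi_{T'}$ with means $\theta\sqrt{\nu_s}$. With $i=(t,A_t)$, set

$$
Y_t=(2A_t-1)\,\frac{f_t}{a_t}\,\frac{\sigma_i}{\sqrt{\rho_i}}\sum_{s\in[t]}\sqrt{\nu_s}\,\xi_s . \tag{9}
$$

Set $Y_t=0$ if $a_t=0$ or $\rho_i=0$, which includes the case $I_t=0$. Only the skeleton and the responses are observed.

Let $\mathcal G_t$ be generated by $G_t$ and $\xi_1,\dots,\xi_{t-1}$. The history $H_t$ is $\mathcal G_t$-measurable. The law of $\xi_s$ depends only on $(G_s,A_s)$, so the later skeleton is independent of $\xi_1,\dots,\xi_{t-1}$ given $G_t$. In particular $A_t$ has law $p_t$ given $H_t$, and $P_\theta$ is a generative model run under the design.

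By (2), $E_Q[W_i\sum_{s\in[t]}\nu_s\mid G_t]=\rho_i$. Averaging over the signs first gives

$$
E_\theta[W_iY_t\mid\mathcal G_t]=\theta\,(2e-1)\frac{f_t}{a_t}\sigma_i\sqrt{\rho_i}.
$$

Given the skeleton, the sum in (9) has second moment at most $\sum_{s\in[t]}\nu_s+\theta^2(\sum_{s\in[t]}\nu_s)^2$. Using $|f_t|\le a_t$, we conclude that for a constant $C$,

$$
E_\theta[b_t\mid S_t]=\theta f_t,\qquad|b_t|\le C|\theta|,\qquad|Y_t|\le C,\qquad E_\theta[W_iY_t^2\mid H_t]\le\sigma_i^2+C\theta^2. \tag{10}
$$

On the finite space of skeletons and signs,

$$
\frac{dP_\theta}{dP_0}=\prod_s\big(1+\theta\sqrt{\nu_s}\,\xi_s\big). \tag{11}
$$

The score at zero is $\sum_s\sqrt{\nu_s}\xi_s$, and its variance is $\sum_sE_Q\nu_s=\gamma^\star$. The observed data are a function of the skeleton and signs, and this function does not depend on $\theta$.

### A.3. The minimax theorems

*Proof of Theorem 5.2.* Take $\kappa=\kappa^\star$ and $c_t=f_t/v_t$. Where $c_t\ne0$, the quantity $v_t$ is finite and both rates are positive, so Lemma 4.3 applies. It gives

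$$E\Psi_\kappa=\delta\sum_tE_Q[c_tf_t]=\delta\gamma^\star.$$

In $\mathcal M_0$, condition (6) gives $\operatorname{Var}\Psi_\kappa\le V\le\sum_tE_Q[f_t^2/v_t]=\gamma^\star$. This proves the upper bound.

By (10), $P_0\in\mathcal M_0$, and an unbiased estimator satisfies $E_\theta\hat\delta=\theta$ near zero. Differentiating with (11) shows that $\hat\delta$ has covariance one with the total score, whose variance is $N\gamma^\star$. Cauchy–Schwarz gives $\operatorname{Var}_0\hat\delta\ge1/(N\gamma^\star)$. ∎

*Proof of Theorem 5.3.* Write $z=z_{1-\alpha_0}+z_{1-\beta_0}$, let $\Phi$ be the standard normal distribution function, and fix $\epsilon\in(0,1)$.

*Sufficiency.* Fix $\kappa\in\mathcal K$ with $\gamma=\gamma(\kappa)>0$. It is admissible in every model of $\mathcal M(\delta,B)$, because the skeleton law is dominated by $Q$. The skeleton is finite, so the rates are bounded away from zero where $c_t\ne0$. The same is true of $\phi_t\ge\kappa_{t,0}+\kappa_{t,1}$. Hence $\Xi$ and $\Psi_\kappa$ are uniformly bounded, and (5) gives, uniformly over the class,

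$$
\|\Psi_\kappa\|_2\le\sqrt{(1+B\delta)\gamma}+O(\delta).
$$

Since $c_t$ is a function of $S_t$, the mean of $\Psi_\kappa$ is zero under the null. It is at least $\delta(1-B\delta)\gamma$ under the alternative.

Take $N=\lceil(z+3\epsilon)^2/(\delta^2\gamma)\rceil$. Let $R$ be the sum of the $N$ statistics divided by $\sqrt{N\gamma}$, and reject when $R>z_{1-\alpha_0}+\epsilon$. Under the alternative, $ER\ge z+2\epsilon$ for small $\delta$.

Consider any sequence of models with $\delta\to0$. By Lindeberg's theorem, it has a subsequence along which $R-ER$ converges to a centered normal law, possibly degenerate, with variance at most one. The two worst-case error probabilities therefore have upper limits at most

$$1-\Phi(z_{1-\alpha_0}+\epsilon)<\alpha_0\qquad\text{and}\qquad1-\Phi(z_{1-\beta_0}+\epsilon)<\beta_0.$$

Since $\epsilon$ is arbitrary, the second assertion follows. Taking $\kappa=\kappa^\star$ gives $\limsup\delta^2N(\delta)\le z^2/\gamma^\star$.

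*Necessity.* Divide the responses (9) by $1+\epsilon$, and put $\theta=(1+\epsilon)\delta$. Take $B_0=C$. By (10), for small $\delta$ the rescaled models $P_0$ and $P_\theta$ belong to $\mathcal M(\delta,B)$. They satisfy the null and the alternative, respectively.

Let $N=\lfloor\tau/\delta^2\rfloor$ with $\tau>0$, and reveal the signs to the analyst, which can only help. By (11), the log likelihood ratio is

$$
\theta\sum\sqrt{\nu_s}\,\xi_s-\frac{\theta^2}2\sum\nu_s+O(N\theta^3),
$$

where the sums run over participants and times. Put $\Gamma=(1+\epsilon)^2\tau\gamma^\star$. Under $P_0$ this converges to a normal law with mean $-\Gamma/2$ and variance $\Gamma$. Under $P_\theta$ the limit has mean $\Gamma/2$ and the same variance, by Le Cam's third lemma (van der Vaart, 1998, Example 6.7).

By the Neyman–Pearson lemma, the greatest power at level $\alpha_0$ tends to $\Phi(\sqrt\Gamma-z_{1-\alpha_0})$. This is less than $1-\beta_0$ if $\Gamma<z^2$. Smaller samples can do no better, so

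$$\liminf\delta^2N(\delta)\ge \frac{z^2}{(1+\epsilon)^2\gamma^\star}.$$

Let $\epsilon\downarrow0$. ∎

## Appendix B. Technical details for trials with a lockout

*Proof of Theorem 6.1.* Both schedules satisfy

$$k_{t,1}(s)=p_t,\qquad k_{t,0}(s)(1/q_s-1)\le p_t,\qquad s\in[t].$$

We show that these conditions imply $L_s\le1$.

Suppose a treatment occurred at some time $j$ with $s-\Delta<j\le s$. Excursions that began before $j$ and are still open have weight zero, as does $(j,0)$. Those beginning after $j$ and by time $s$ have weight zero because of the lockout. Only $(j,1)$ can contribute, and it contributes $p_j\cdot(1/p_j)=1$.

Suppose there was no such treatment. Then only excursions with $e=0$ contribute. By telescoping,

$$
\sum_{t:\,s\in[t]}p_tW_{t,0}(s)\le\sum_{t=\ell(s)}^s\frac{p_t}{\prod_{j=t}^s(1-p_j)}=\frac1{q_s}-1 .
$$

This gives $L_s\le1$ when $q_s<1$. When $q_s=1$, none of these times is available and $L_s=0$.

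Substituting $k_{t,1}=p_t$ and $k_{t,0}=p_t/(1/q_t^\star-1)$ into $V$ proves (b).

For (8) we have $1/\kappa_{t,1}+1/\kappa_{t,0}=1/(qp_t)$, so $\gamma(\kappa)=qM$. Every $\kappa\in\mathcal K$ has $\kappa_{t,1}\le p_t$, because $L_t\ge\kappa_{t,1}/p_t$ when $A_t=1$. Hence $v_t\ge\sigma_t^2E_Q(1/p_t\mid S_t)$, and $\gamma^\star\le M$. ∎

*Proof of Proposition 6.2.* For $\kappa\in\mathcal K$, put $x=\sum_tE_Q\kappa_{t,1}$ and $y=\sum_tE_Q\kappa_{t,0}$. By Lemma 4.2, these are the expected numbers of completed excursions with $e=1$ and $e=0$ in a serial trial. In particular $x\le n$.

For $\lambda\in[0,1]$, Cauchy–Schwarz gives $\sigma^2/v_t\le E_Q[\lambda^2\kappa_{t,1}+(1-\lambda)^2\kappa_{t,0}\mid S_t]$ at available times. Thus

$$
\sigma^2\gamma(\kappa)\le\lambda^2x+(1-\lambda)^2y . \tag{12}
$$

(a) The lower bounds follow from Theorem 6.1(a).

In the burst case all windows contain time $T$, so at most one excursion is completed. A completed excursion with $e=0$ requires that no treatment ever occurs. Hence $y\le q$, while $x\le n=1-q$. Taking $\lambda=q$ in (12) gives $\sigma^2\gamma^\star\le q(1-q)=qn$.

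In the continuous case, extend the randomizations indefinitely. Divide time into cycles, each consisting of a run of available times ending in a treatment, followed by its lockout. The run lengths $J_1,J_2,\dots$ are independent and geometric with parameter $p$. The number $K$ of cycles begun by time $T$ is a stopping time, and $n\le EK\le n+1$.

Cycle $j$ contains at most $\lfloor(J_j-1)/\Delta\rfloor$ completed excursions with $e=0$. This count has mean $\sum_{l\ge1}q^l=q/(1-q)$. Wald's identity gives $y\le(n+1)q/(1-q)$. Taking $\lambda=q$ in (12) gives $\sigma^2\gamma^\star\le q(n+1)$.

(b) Completed windows are disjoint, so $x+y\le m$. With $\lambda=1-n/m\ge1/2$, the right side of (12) equals

$$
(2\lambda-1)x+(1-\lambda)^2(x+y)\le n(1-n/m).
$$

In the stated design, the rates $\kappa_{t,1}=n/m$ and $\kappa_{t,0}=1-n/m$ at available times are admissible and attain this value.

(c) The first assertion follows from Lemma 4.3, since $V\le\sum_tE[I_t]\,p^2\sigma^2/(qp)=\sigma^2n/q$.

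For the second, let every response equal $\sigma\xi$, where $\xi$ is a single fair sign independent of the treatments. This model belongs to $\mathcal M_0$. Cycle $j$ contributes $\sigma\xi R_j$ to the weighted sum, where

$$R_j=1-(p/q)(J_j-\Delta)_+ .$$

We have $E(J_j-\Delta)_+=q/p$ and $E(J_j-\Delta)_+^2=q(2-p)/p^2$. So $R_j$ has mean zero and variance $(2-p-q)/q$. By Wald's second identity,

$$E\Big(\sum_{j\le K}R_j\Big)^2=\frac{2-p-q}{q}\,EK.$$

The statistic $\Psi^{\mathrm w}$ differs from $\sigma\xi\sum_{j\le K}R_j$ only through times after $T$ in the last cycle. By memorylessness, this difference is bounded in $L_2$ uniformly in $T$. Since $n\le EK\le n+1$ and $n\to\infty$, the limit follows. ∎
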